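# Honesty Is Not Cheap

Claude

*Autonomous unpublished manuscript*

## Subsidy Lower Bounds for Truthful Weighted Envy-free Allocation

**Abstract.** Klein Elmalem et al. (2025) allocate $m$ indivisible items truthfully and with **weighted envy-freeness (WEF)** by paying every agent $mV/w_{\min}$ per unit of entitlement and then running a VCG auction. Here $V$ bounds the value of an item and $w_{\min}$ is the smallest entitlement. We ask how much of this money can be saved. We consider additive valuations and deterministic mechanisms that allocate all items, and we make no efficiency assumption.

Suppose that the reciprocals of two different entitlements sum to less than $1/w_{\min}$, as they do for the entitlements $(1,2,3)$. We prove that the rate $mV/w_{\min}$ is then optimal among all truthful WEF mechanisms. The optimal worst-case total subsidy is exactly $\left(\frac{W}{w_{\min}}-\frac{w_{\min}}{w_{\max}}\right)mV$, where $W$ is the total entitlement. The threshold is sharp: if the reciprocals of the two largest entitlements sum to more than $1/w_{\min}$, a lower rate is attainable for large $m$.

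Among mechanisms that pay a fixed amount to an agent who reports zero values, the rate $mV/w_{\min}$ is optimal whenever the entitlements are not all equal.

## 1 Introduction

When partners with unequal shares divide indivisible assets, a subsidy can remove their envy. An outcome is *weighted envy-free (WEF)* if nobody prefers what another agent receives per unit of entitlement, counting both items and money. The party that funds the subsidy usually does not know the valuations, so it also wants the procedure to be *truthful*.

Klein Elmalem et al. (2025) give two very different guarantees for additive valuations. When the valuations are known and the weights are integers, a total subsidy of $(W-w_{\min})V/\gcd(\mathbf w)$ suffices, however many items there are (their Lemma 5.10). When the valuations are private, they pay $Cw_i$ to each agent $i$, with $C=mV/w_{\min}$, and run the VCG auction (their Theorem 4.3). The second guarantee grows linearly with $m$. Their lower bound of the same order uses all-or-nothing valuations, and their lower bounds for additive valuations do not grow with $m$.

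VCG is expensive because one agent may win everything, and all the others must then be compensated. With equal entitlements this is avoidable. Cohen et al. (2011) show that VCG remains envy-free when every agent is limited to the same number of items. A limit of $\lceil m/n\rceil$ items reduces the up-front payment from $mV$ to $\lceil m/n\rceil V$ per agent. The natural weighted version of this remedy fails.

**Example 1.1 (Proportional capacities create envy).** Two agents have weights $w_1=1$ and $w_2=2$, and both value three items at $3,2,1$. Run VCG with agent $i$ limited to $w_i$ items. The optimal welfare is $6$. It drops to $5$ without agent 1 and to $3$ without agent 2, so the agents gain $1$ and $3$ from the auction. Their utilities per unit of entitlement are $C+1$ and $C+\frac32$. As their valuations are identical, agent 1 envies agent 2 for every $C$.

We show that, for a wide range of entitlements, every other remedy fails too. Truthfulness and WEF alone force the mechanism, on some profiles, to hand all the items to the agent with the smallest entitlement.

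### 1.1 Our Results

Our lower bounds concern deterministic mechanisms that allocate all items, for additive valuations with item values in $[0,V]$. We order the weights so that $w_1\le\dots\le w_n$. The *rate* of a mechanism is its worst-case subsidy per unit of entitlement.

Call a mechanism *flat* if an agent $i$ who reports zero values always receives $Cw_i$, for a constant $C$. This includes every mechanism that pays $Cw_i$ up front and then runs an individually rational auction with non-negative prices. For *any entitlements that are not all equal*, we prove that a flat truthful WEF mechanism needs $C\ge mV/w_{\min}$ (Section 4). Within this class, the factor-$n$ saving available for equal entitlements disappears under an arbitrarily small perturbation.

Our main result concerns *general mechanisms* (Section 5). If two agents with different entitlements satisfy $1/w_j+1/w_l<1/w_{\min}$, then the optimal rate is $mV/w_{\min}$, and the optimal worst-case total subsidy is
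$$\left(\frac{W}{w_{\min}}-\frac{w_{\min}}{w_{\max}}\right)mV .$$
For these entitlements, the total $WmV/w_{\min}$ of Klein Elmalem et al. can therefore be reduced by exactly $mVw_{\min}/w_{\max}$. For example, take the weights $(1,2,\dots,n)$ used in their experiments, with $n\ge3$. A total of $(W-1)V$ suffices when valuations are known, whereas truthfulness requires $(W-\frac1n)mV$.

Neither condition on the entitlements can be dropped (Section 6). If $1/w_{n-1}+1/w_n>1/w_{\min}$, then for large $m$ the rate can be reduced by a fraction that depends only on the weights. Thus, for all weight vectors outside a set of measure zero,
$$\text{the rate } \frac{mV}{w_{\min}} \text{ is optimal for every } m \iff \frac1{w_{n-1}}+\frac1{w_n}<\frac1{w_{\min}} .$$
Ties matter as well. For $K\ge2$, the weights $(1,K,K)$ admit a rate of $(3m/K+1)V$, while $(1,K,K')$ requires $mV$ for every $K'>K$.

**Table 1.** Bounds on the optimal rate of truthful WEF mechanisms for additive valuations. The upper bound $mV/w_{\min}$ is due to Klein Elmalem et al. (2025).

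| Entitlements | Mechanisms | Lower bound | Upper bound |
|---|---|---|---|
| Not all equal | Flat | $mV/w_{\min}$ [Thm. 4.1] | $mV/w_{\min}$ |
| $\frac1{w_j}+\frac1{w_l}<\frac1{w_1}$ for some $w_j\ne w_l$ | All | $mV/w_{\min}$ [Thm. 5.4] | $mV/w_{\min}$ |
| $\frac1{w_{n-1}}+\frac1{w_n}<\frac1{w_1}$ | All | $mV/w_{n-1}$ [Thm. 5.2] | $mV/w_{\min}$ |
| $\frac1{w_{n-1}}+\frac1{w_n}>\frac1{w_1}$ | All | – | $(m-\frac12\lfloor \frac mr\rfloor)V/w_{\min}$, with $r=r(\mathbf w)$ [Thm. 6.1] |
| $w_2=\dots=w_n>2w_1$, $n\ge3$ | All | $\max\{\frac{mV}{w_{\max}},\frac V{w_{\min}}\}$ [Thm. 6.2] | $\frac{3mV}{w_{\max}}+\frac V{w_{\min}}$ [Thm. 6.2] |

### 1.2 Related Work

**Subsidies with known valuations.** Halpern and Shah (2019) initiated the study of worst-case subsidy bounds for envy-freeness. Brustle et al. (2020) proved that $V$ per agent suffices for additive goods, and Lu, Mackenzie and Suzuki (2026) extended this to mixed goods and chores.

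**Different entitlements.** Our model is that of Klein Elmalem et al. (2025). Later work on subsidies with entitlements includes tight bounds for weighted proportionality (Garg, Sharma and Wu, 2026) and a connection to fair lotteries (Panchapakesan and Vaish, 2026). These results concern known valuations.

**Truthfulness with equal entitlements.** Pápai (2003) characterized the envy-free Groves mechanisms for superadditive valuations. Cohen et al. (2011) and Feldman and Lai (2012) prove impossibility results for welfare-maximizing mechanisms outside that class. The closest lower bound to ours is by Goko et al. (2024): with additive valuations, a truthful, envy-free and *welfare-maximizing* mechanism may have to pay an agent $mV$. The mechanism of Cohen et al. shows that welfare maximization is essential for that bound. To our knowledge, no lower bound growing with $m$ was known for truthful WEF mechanisms with additive valuations and unequal entitlements without an efficiency assumption.

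**Techniques.** We use the standard monotonicity consequence of truthfulness, in the manner of Nisan and Ronen (2001). Changing the reports of tied agents one at a time is familiar from the study of anonymous mechanisms (e.g., Ashlagi and Serizawa, 2012). Our mechanisms add rebates that depend on the other agents' reports, as do those of Bailey (1997), Pápai (2003) and Cavallo (2006). The new ingredient is an induction on the number of items on which the reports differ. Unequal weights make a certain utility gain smaller than the gain from any one item, and indivisibility then forces it to be zero.

## 2 Model

**Agents and valuations.** There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m\ge1$ items. A bound $V>0$ is publicly known. Except in Proposition 5.5, valuations are additive, and we identify them with vectors in $[0,V]^M$. For $x\in\mathbb R^M$ and $S\subseteq M$, let $x(S)=\sum_{o\in S}x(o)$. We write $e_o$ for the unit vector of item $o$ and $\mathbf 1$ for the all-ones vector.

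Both $\le$ and $<$ between vectors are meant in every coordinate. For $a\le b$, let $D(a,b)=\{o: a(o)<b(o)\}$. If this set is non-empty, let
$$\operatorname{gap}(a,b)=\min_{o\in D(a,b)}\big(b(o)-a(o)\big).$$

**Entitlements.** The weights $0<w_{\min}=w_1\le\dots\le w_n=w_{\max}$ are public, and $W$ is their sum. We write $\alpha_i=1/w_i$, so $\alpha_1\ge\dots\ge\alpha_n$.

**Mechanisms.** A *mechanism* maps each profile $v=(v_1,\dots,v_n)$ to a partition $(X_1,\dots,X_n)$ of $M$ and subsidies $p_1,\dots,p_n\ge0$. As in Klein Elmalem et al. (2025), every item must be allocated. The *normalized utility* of agent $i$ is
$$U_i(v)=\alpha_i\big(v_i(X_i)+p_i\big).$$

A mechanism is *truthful* if no agent can gain by misreporting. Equivalently, whenever $v$ and $v'$ differ only in the report of $i$ and give her the bundles $X_i$ and $X_i'$,
$$\alpha_i\,(v_i'-v_i)(X_i)\ \le\ U_i(v')-U_i(v)\ \le\ \alpha_i\,(v_i'-v_i)(X_i'). \tag{1}$$
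In particular, $U_i$ is continuous and non-decreasing in $v_i$. It need not be continuous in the other reports.

A *Groves mechanism* maximizes the reported welfare over a fixed set of allocations, and pays each agent $i$ the amount $\sum_{l\ne i}v_l(X_l)$ plus a term independent of $v_i$. It is truthful under any tie-breaking rule (Groves, 1973).

**Envy.** A mechanism is *WEF* if $U_l\ge\alpha_i(v_l(X_i)+p_i)$ for all agents $i,l$ at every profile. Applying this in both directions gives
$$\alpha_l\,(v_i-v_l)(X_l)\ \le\ U_i-U_l\ \le\ \alpha_i\,(v_i-v_l)(X_i). \tag{2}$$
The right inequality says exactly that $l$ does not envy $i$.

**Subsidy measures.** The *rate* of a mechanism is $\sup_v\max_i p_i/w_i$, and its *total subsidy* is $\sup_v\sum_i p_i$. We denote their infima over all truthful WEF mechanisms by $\operatorname{Rate}(\mathbf w,m)$ and $\operatorname{Total}(\mathbf w,m)$.

## 3 Properties of Truthful WEF Mechanisms

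In this section the weights are arbitrary, and we fix a truthful WEF mechanism.

**Lemma 3.1.** *Consider a profile and distinct agents $i,l$ with $v_l\le v_i$. Let $S=D(v_l,v_i)$.*

*(a) If $X_i\cap S=\emptyset$, then $X_l\cap S=\emptyset$ and $U_i=U_l$. In particular, agents with equal reports have equal normalized utilities.*

*(b) If $S=\{o\}$, then $o\notin X_l$, and $U_l$ does not change when $l$ switches her report to $v_i$.*

*Proof.* In (a), the right side of (2) is zero and the left side is non-negative, so all three terms vanish.

In (b), if $o\in X_l$ then $o\notin X_i$, which contradicts (a). The same holds for every report $v_l+te_o$ with $0\le t<v_i(o)-v_l(o)$. By (1), all these reports give $l$ the same normalized utility. By continuity, so does $v_i$. ∎

The next lemma lets a group of identical agents move together. The change in their normalized utility can be bounded using the weight of any member, including the heaviest.

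**Lemma 3.2.** *Let $G$ be a non-empty set of agents, and fix the reports outside $G$. Let $x$ and $x'=x+te_o$ be valuations, with $t>0$. Let $u$ and $u'$ be the common normalized utility of the members of $G$ when they all report $x$ and $x'$, respectively. Fix $h\in G$, and let $v^0$ be the profile in which $h$ reports $x'$ and the rest of $G$ report $x$. Then:*

*(a) $|u'-u|\le\alpha_h t$;*

*(b) if $h$ does not receive $o$ at $v^0$, then $u'=u$;*

*(c) if $G=N$, then $u'\ge u$.*

*Proof.* Let $\chi=1$ if $h$ receives $o$ at $v^0$, and $\chi=0$ otherwise. We show that
$$0\le U_h(v^0)-u\le\alpha_ht\chi\qquad\text{and}\qquad 0\le U_h(v^0)-u'\le\alpha_ht\chi, \tag{3}$$
which gives (a) and (b). The first pair of inequalities is (1). The second is trivial if $G=\{h\}$.

Otherwise, let the other members $l_1,\dots,l_q$ switch to $x'$ one at a time, and let $v^s$ be the profile after $l_s$ has switched. By Lemma 3.1(b), $U_{l_s}(v^{s-1})=U_{l_s}(v^s)$. For $1\le s<q$, both $h$ and $l_s$ report $x'$ at $v^s$, and at least one of them does not receive $o$. Lemma 3.1(a) therefore gives $U_{l_s}(v^s)=U_h(v^s)=U_{l_{s+1}}(v^s)$. Chaining these equalities,
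$$U_{l_1}(v^0)=U_{l_q}(v^q)=u'.$$
The second pair in (3) is now (2) for the agents $h$ and $l_1$ at $v^0$.

For (c), suppose that $h$ reports $x+t'e_o$ with $0<t'\le t$, and everyone else reports $x$. By Lemma 3.1(b) no other agent receives $o$, so $h$ does. By (1) and continuity, $U_h(v^0)=u+\alpha_ht$. Then (3) gives $u'\ge u$. ∎

For distinct agents $j,k$, let $\langle b,c,a\rangle_{jk}$ be the profile in which $j$ reports $b$, agent $k$ reports $c$, and all remaining agents report $a$. For $a\le b$, define:

- $g(b)$: the common normalized utility when everyone reports $b$;
- $L_j(a,b)$: the common normalized utility of the agents other than $j$, when they report $a$ and $j$ reports $b$;
- $T_{jk}(a,b)$: the common normalized utility of $j$ and $k$ at $\langle b,b,a\rangle_{jk}$.

Note that $T_{jk}=T_{kj}$, and that $g$ is non-decreasing by Lemma 3.2(c). Finally, let
$$\mu_{jk}(a,b)=w_k\big(T_{jk}(a,b)-L_j(a,b)\big).$$
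This is the utility that $k$ gains when her valuation rises from $a$ to match that of $j$. By (1), for $a\le c\le b$, the outcome at $\langle b,c,a\rangle_{jk}$ satisfies
$$L_j(a,b)\le U_k\le T_{jk}(a,b)\qquad\text{and}\qquad (b-c)(X_k)\le\mu_{jk}(a,b). \tag{4}$$

A gain of zero forces a large subsidy.

**Lemma 3.3.** *Let $a<b$ and $\mu_{jk}(a,b)=0$. At every profile $\langle b,c,a\rangle_{jk}$ with $a<c<b$, agent $j$ receives all the items, and $p_i=w_iL_j(a,b)$ for all $i\ne j$. Moreover, $L_j(a,b)\ge b(M)/w_j$.*

*Proof.* By (4), $X_k=\emptyset$ and $U_k=L_j(a,b)$. By Lemma 3.1(a), the same holds for every agent who reports $a$. Hence $X_j=M$. As $k$ does not envy $j$ and $p_j\ge0$, we have $L_j(a,b)\ge c(M)/w_j$. Let $c$ tend to $b$. ∎

The following lemma is the key step. It shows that a gain that always stays below the gap must vanish.

**Lemma 3.4.** *Let $a\le b$ and $S=D(a,b)\ne\emptyset$. Suppose that $\mu_{jk}(a,b')<\operatorname{gap}(a,b')$ for every $b'$ with $a\le b'\le b$ and $D(a,b')=S$. Then $\mu_{jk}(a,b)=0$.*

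*Proof.* Fix $o\in S$ and $0<\varepsilon\le\operatorname{gap}(a,b)/2$. Let $b'$ equal $a(o)+\varepsilon$ on $o$, equal $b-\varepsilon$ on $S\setminus\{o\}$, and equal $b$ outside $S$. Then $D(a,b')=D(b',b)=S$ and $\operatorname{gap}(a,b')=\varepsilon$.

Choose $\eta$ with $\mu_{jk}(a,b')<\eta<\varepsilon$, and obtain $c$ from $b'$ by subtracting $\eta$ on each item of $S$. Then $a\le c$ and $D(a,c)=S$.

At $\langle b',c,a\rangle_{jk}$, inequality (4) gives $\eta\,|X_k\cap S|<\eta$, so $k$ receives no item of $S$. By Lemma 3.1(a), neither does any agent who reports $a$. Hence $S\subseteq X_j$.

Now let $j$ raise her report from $b'$ to $b$, and let $X_j'$ be her new bundle. By (1), $(b-b')(X_j')\ge(b-b')(S)$, so $S\subseteq X_j'$. Thus $k$ receives no item of $S$ at $\langle b,c,a\rangle_{jk}$. Applying (1) to her reports $a$ and $c$ shows that her normalized utility there is $L_j(a,b)$.

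Finally, raise the report of $k$ from $c$ to $b$ in two steps. First raise the items of $S\setminus\{o\}$. Each value increases by less than $2\varepsilon$, so $U_k$ increases by at most $2m\varepsilon\alpha_k$. Her report now differs from $b$ only on $o$, so by Lemma 3.1(b) the second step leaves $U_k$ unchanged. Therefore $0\le\mu_{jk}(a,b)\le2m\varepsilon$, and $\varepsilon$ can be arbitrarily small. ∎

## 4 Mechanisms with a Flat Up-front Subsidy

A mechanism is *flat with constant $C$* if $p_i=Cw_i$ whenever $v_i=0$. The mechanism of Klein Elmalem et al. (2025, Theorem 4.3) is flat with $C=mV/w_{\min}$.

**Theorem 4.1.** *If the entitlements are not all equal, then every flat truthful WEF mechanism for additive valuations has $C\ge mV/w_{\min}$. In particular, its total subsidy is at least $WmV/w_{\min}$.*

*Proof.* Flatness gives $L_j(0,b)=C$ for all $j$ and $b$. We prove that $T_{n1}(0,b)=C$ by induction on $|D(0,b)|$. This is clear for $b=0$.

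Let $S=D(0,b)\ne\emptyset$, and take any $b'\le b$ with $D(0,b')=S$. Let item $o$ attain $\varepsilon=\operatorname{gap}(0,b')$. Lemma 3.2(a), with $G=\{1,n\}$ and $h=n$, and the induction hypothesis give
$$T_{n1}(0,b')\le T_{n1}(0,b'-\varepsilon e_o)+\alpha_n\varepsilon=C+\alpha_n\varepsilon .$$
Hence $\mu_{n1}(0,b')\le(w_1/w_n)\varepsilon<\varepsilon$. By Lemma 3.4, $T_{n1}(0,b)=L_n(0,b)=C$, which completes the induction.

Since $T_{1n}=T_{n1}$, we also have $\mu_{1n}(0,V\mathbf 1)=0$. Lemma 3.3 gives $C=L_1(0,V\mathbf 1)\ge mV/w_1$. When everyone reports zero, the mechanism pays $CW$. ∎

The theorem fails for equal entitlements. Cohen et al. (2011; Corollary 3.10 of the arXiv version) prove that VCG with Clarke prices is envy-free when all agents are additive up to a common capacity. With capacity $\lceil m/n\rceil$, some optimal allocation is complete, and every price is at most $\lceil m/n\rceil V$. This gives a flat mechanism with $C=\lceil m/n\rceil V/w_{\min}$.

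## 5 General Mechanisms

In general, the subsidy of an agent who reports zero may depend on the other reports, so $L_j$ is no longer known in advance. We determine it as part of the induction. This introduces a second error term, and leads to the condition
$$\frac1{w_j}+\frac1{w_l}<\frac1{w_{\min}}\qquad\text{for two distinct agents } j,l. \tag{5}$$
Note that (5) implies $j,l\ne1$.

### 5.1 Lower Bounds

**Proposition 5.1.** *Under (5), every truthful WEF mechanism satisfies $L_j(a,b)=T_{j1}(a,b)=g(b)$ for all $a\le b$.*

*Proof.* We use induction on the size of $S=D(a,b)$. The claim is trivial for $S=\emptyset$.

Let $S\ne\emptyset$. Take any $b'$ with $a\le b'\le b$ and $D(a,b')=S$, and let item $o$ attain $\varepsilon=\operatorname{gap}(a,b')$. The induction hypothesis applies to the pairs $(a+\varepsilon e_o,\,b')$ and $(a,\,b'-\varepsilon e_o)$. Lemma 3.2(a), with $G=N\setminus\{j\}$ and $h=l$, gives
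$$L_j(a,b')\ \ge\ L_j(a+\varepsilon e_o,b')-\alpha_l\varepsilon\ =\ g(b')-\alpha_l\varepsilon .$$
With $G=\{1,j\}$ and $h=j$, it gives
$$T_{j1}(a,b')\ \le\ T_{j1}(a,b'-\varepsilon e_o)+\alpha_j\varepsilon\ =\ g(b'-\varepsilon e_o)+\alpha_j\varepsilon\ \le\ g(b')+\alpha_j\varepsilon .$$
Subtracting and using (5), we get
$$\mu_{j1}(a,b')\le w_1(\alpha_j+\alpha_l)\,\varepsilon<\varepsilon .$$
By Lemma 3.4, $\mu_{j1}(a,b)=0$, that is, $T_{j1}(a,b)=L_j(a,b)$.

It remains to identify this common value. Fix any $o\in S$, and let $t^*=b(o)-a(o)$. For $0<t<t^*$, inequality (4) shows that agent 1 does not receive $o$ at $\langle b,a+te_o,a\rangle_{j1}$. Lemma 3.2(b), with $G=N\setminus\{j\}$ and $h=1$, gives
$$L_j(a,b)=L_j(a+te_o,b).$$
By Lemma 3.2(a), the right side is continuous in $t$, so the equality also holds at $t=t^*$. There the induction hypothesis gives $L_j(a+t^*e_o,b)=g(b)$. ∎

**Theorem 5.2.** *Assume (5), and consider the profile in which $j$ values every item at $V$ and all other values are $0$. At this profile, every truthful WEF mechanism for additive valuations pays each agent $i\ne j$ at least $w_i\,mV/w_j$. Hence*
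$$\operatorname{Rate}(\mathbf w,m)\ge\frac{mV}{w_j}\qquad\text{and}\qquad\operatorname{Total}(\mathbf w,m)\ge\Big(\frac W{w_j}-1\Big)mV .$$

*Proof.* At this profile, $p_i=w_iL_j(0,V\mathbf 1)$ for $i\ne j$. By Proposition 5.1, $\mu_{j1}(0,V\mathbf 1)=0$. Lemma 3.3 gives $L_j(0,V\mathbf 1)\ge mV/w_j$. ∎

Without truthfulness, this profile needs no money at all, since giving everything to $j$ is WEF.

When $j$ and $l$ have different weights, a second induction extends the conclusion to the lightest agent.

**Proposition 5.3.** *Assume (5) and $w_j<w_l$. Then every truthful WEF mechanism satisfies $L_1(a,b)=T_{1j}(a,b)=g(b)$ for all $a\le b$.*

*Proof.* Proposition 5.1 gives $T_{1j}(a,b)=g(b)$ for all $a\le b$. For $L_1$, we use induction on the size of $S=D(a,b)$, the case $S=\emptyset$ being trivial. Take $b'$, $o$ and $\varepsilon$ as in the proof of Proposition 5.1. Lemma 3.2(a), with $G=N\setminus\{1\}$ and $h=l$, gives
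$$L_1(a,b')\ge L_1(a+\varepsilon e_o,b')-\alpha_l\varepsilon=g(b')-\alpha_l\varepsilon .$$
Hence $\mu_{1j}(a,b')\le(w_j/w_l)\varepsilon<\varepsilon$. By Lemma 3.4, $L_1(a,b)=T_{1j}(a,b)$. ∎

We can now prove the main theorem.

**Theorem 5.4.** *Suppose that two agents with different entitlements satisfy $1/w_j+1/w_l<1/w_{\min}$. Then, for additive valuations and every $m\ge1$,*
$$\operatorname{Rate}(\mathbf w,m)=\frac{mV}{w_{\min}}\qquad\text{and}\qquad\operatorname{Total}(\mathbf w,m)=\Big(\frac W{w_{\min}}-\frac{w_{\min}}{w_{\max}}\Big)mV .$$

*Proof.* The upper bounds are proved in Proposition 5.5 below. For the lower bounds, name the two agents so that $w_j<w_l$, and fix a truthful WEF mechanism. By Proposition 5.3, $\mu_{1j}$ vanishes identically.

Let $b=V\mathbf 1$ and $c=\varepsilon\mathbf 1$ with $0<\varepsilon<V$, and consider the profile $\langle b,c,0\rangle_{1j}$. By Lemma 3.3 and Proposition 5.3,
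$$X_1=M,\qquad p_i=w_i\,g(b)\ \text{ for } i\ne1,\qquad g(b)\ge mV/w_1 .$$
This proves the bound on the rate.

Next we compute $p_1$. By Lemma 3.3, agent 1 receives $M$ for every report $b'$ with $c<b'\le b$. By (1) and continuity,
$$U_1=T_{1j}(0,c)+\alpha_1(b-c)(M)=g(c)+\alpha_1(b-c)(M),$$
so $p_1=w_1g(c)-m\varepsilon$. Applying Lemma 3.2(a) to each item in turn, with $G=N$ and $h=n$, gives $g(c)\ge g(b)-mV/w_n$. Therefore
$$\sum_i p_i\ \ge\ Wg(b)-\frac{w_1}{w_n}mV-m\varepsilon\ \ge\ \Big(\frac W{w_1}-\frac{w_1}{w_n}\Big)mV-m\varepsilon .$$
Let $\varepsilon$ tend to $0$. ∎

The profiles used in Theorems 5.2 and 5.4 do not depend on the mechanism. Their lower bounds therefore also hold in expectation for every lottery over truthful WEF mechanisms.

### 5.2 A Matching Upper Bound

The upper bound holds for all weights, and on the whole domain of Theorem 4.3 of Klein Elmalem et al. (2025). This domain consists of the monotone superadditive valuations with $v_i(\emptyset)=0$ and $v_i(A)\le V|A|$ for all $A\subseteq M$.

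Let $\Omega$ be the optimal welfare, $\Omega_i$ the optimal welfare without agent $i$, and $\sigma_i=\Omega-\Omega_i\ge0$. For an allocation $X$, let
$$\pi_i=\Omega_i-\sum_{l\ne i}v_l(X_l).$$
The mechanism chooses a welfare-maximizing $X$, so that $\pi_i=v_i(X_i)-\sigma_i$ is the VCG price. It pays
$$p_i=w_i\big((\alpha_1-\alpha_n)mV+\alpha_n\Omega_i\big)-\pi_i .$$

**Proposition 5.5.** *For superadditive valuations and any weights, this mechanism is truthful and WEF, and its subsidies are non-negative. Its rate is at most $mV/w_{\min}$, and its total subsidy is at most $\big(\frac W{w_{\min}}-\frac{w_{\min}}{w_{\max}}\big)mV$.*

*Proof.* It is a Groves mechanism, so it is truthful. Adding $X_i$ to the bundle of an agent $l\ne i$ gives an allocation without $i$. By superadditivity,
$$0\le v_l(X_i)\le\pi_i\le\Omega_i\le\Omega\le mV .$$
Hence
$$0\le(\alpha_1-\alpha_n)mV-(\alpha_i-\alpha_n)\Omega_i\le\alpha_ip_i\le\alpha_1mV .$$

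Let $u=(\alpha_1-\alpha_n)mV+\alpha_n\Omega$. Then $U_l=u+(\alpha_l-\alpha_n)\sigma_l\ge u$, while $\alpha_i(v_l(X_i)+p_i)\le u$ for $i\ne l$. So the outcome is WEF.

Finally, $\sum_i\sigma_i\le\sum_iv_i(X_i)=\Omega$, and therefore
$$\sum_ip_i=Wu+\sum_i\Big(1-\frac{w_i}{w_n}\Big)\sigma_i-\Omega\ \le\ W(\alpha_1-\alpha_n)mV+\frac{W-w_1}{w_n}\,\Omega .$$
Substituting $\Omega\le mV$ gives the claimed bound. ∎

## 6 Tightness of the Conditions on the Entitlements

### 6.1 The Threshold

If the inequality in (5) is strictly reversed for the two heaviest agents, a mechanism can prevent any agent from winning everything.

**Theorem 6.1.** *Suppose that $1/w_{n-1}+1/w_n>1/w_{\min}$. Let $\gamma=(\alpha_{n-1}+\alpha_n-\alpha_1)/2$ and $r=\lceil\alpha_1/\gamma\rceil+1$. Then, for additive valuations,*
$$\operatorname{Rate}(\mathbf w,m)\le\Big(m-\frac12\Big\lfloor\frac mr\Big\rfloor\Big)\frac V{w_{\min}} .$$

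*Proof.* With additive valuations, running truthful WEF mechanisms on disjoint sets of items and adding the outcomes gives a truthful WEF mechanism. We form $\lfloor m/r\rfloor$ sets of $r$ items and use Proposition 5.5 for the remainder. It thus suffices to attain the rate $(r-\frac12)\alpha_1V$ when $m=r$.

**The mechanism.** Note that $0<\gamma\le\alpha_n/2$ and $r\ge3$. For $i\ne j$, let $\beta_{ij}=\alpha_i+\alpha_j-\alpha_1-\gamma$. Then
$$0<\beta_{ij}=\beta_{ji}\le\min\{\alpha_i,\alpha_j\}-\gamma .$$
Write $x^+=\max\{x,0\}$. Let $z_{ij}(o)=\max_{l\ne i,j}v_l(o)$, taken to be $0$ if $n=2$, and define
$$d_{ij}=\min_o\big(v_j(o)-z_{ij}(o)\big)^+,\qquad \rho_i=\sum_{j\ne i}\beta_{ij}d_{ij}.$$
Thus $d_{ij}$ is the smallest lead of $j$ when $i$ is absent. It does not depend on $v_i$, and for each $i$ at most one $d_{ij}$ is positive.

The mechanism maximizes welfare among the allocations in which no agent receives all $r$ items. It pays
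$$p_i=w_i(C+\gamma\Omega_i+\rho_i)-\pi_i,\qquad\text{where } C=(\alpha_1-\gamma)(r-1)V .$$
Here $\Omega$, $\Omega_i$, $\sigma_i$ and $\pi_i$ are defined as in Section 5.2, with $\Omega$ and $\Omega_i$ still denoting *unconstrained* optima. This is a Groves mechanism, so it is truthful.

We verify WEF and the subsidy bounds at profiles where no two agents have the same value for an item. Any other profile is a limit of such profiles that share one allocation, and we use that allocation there. Its optimality and all the required inequalities pass to the limit.

Let $\sigma_i(o)=(v_i(o)-\max_{l\ne i}v_l(o))^+$, so that $\sigma_i=\sum_o\sigma_i(o)$. Let $\delta=\max_i\min_o\sigma_i(o)$. The constrained optimum is $\Omega-\delta$, so
$$U_i=C+\gamma\Omega+E_i,\qquad\text{where } E_i=(\alpha_i-\gamma)\sigma_i-\alpha_i\delta+\rho_i .$$
For WEF we must show that
$$E_i-E_l\le\alpha_i(v_i-v_l)(X_i)\qquad\text{for all } i\ne l. \tag{6}$$
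We will use the inequality
$$\big(v_j(o)-z_{ij}(o)\big)^+\le\sigma_j(o)+\big(v_i(o)-z_{ij}(o)\big)^+, \tag{7}$$
which is an equality when $j$ is the highest bidder for $o$. It implies
$$d_{ij}\le d_{ji}+\max_o\sigma_j(o). \tag{8}$$

**Case 1: no agent is the highest bidder for all items.** Then $\delta=0$, each item goes to its highest bidder, and every $E_l$ is non-negative. Fix $i$. If $\rho_i=0$, then (6) follows from $\sigma_i\le(v_i-v_l)(X_i)$.

Otherwise, $d_{ij}>0$ for exactly one $j$. Then $X_i\ne\emptyset$, since $j$ is not the highest bidder for all items, and $j$ is the second-highest bidder for each item of $X_i$. For $l\ne i,j$ we have $(v_i-v_l)(X_i)\ge\sigma_i+d_{ij}$, which gives (6). For $l=j$, inequality (8) gives $E_j\ge\beta_{ij}(\sigma_j+d_{ji})\ge\rho_i$. Hence $E_i-E_j\le\alpha_i\sigma_i$, and (6) holds again.

**Case 2: agent $j$ is the highest bidder for all items.** An item $o^*$ with $\sigma_j(o^*)=\delta$ goes to its second-highest bidder $k$, and $j$ receives the rest. Put
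$$s=\sigma_j-\delta,\qquad A=(\alpha_j-\gamma)s+(\alpha_1-\alpha_j)\delta,\qquad \Delta=d_{kj}-d_{jk}-\delta .$$
Since $s\ge(r-1)\delta$ and $\gamma(r-1)\ge\alpha_1$, we have $0\le A\le\alpha_js$. Equality in (7) gives $\Delta\ge0$, and (8) gives $\Delta\le s-(r-1)\delta$.

For $l\ne j,k$ we have $d_{lj}=\delta$. Also, $\rho_j=\beta_{jk}d_{jk}$. Writing $E_0=(\alpha_j-\alpha_1-\gamma)\delta$, we obtain
$$E_l=E_0\ \ (l\ne j,k),\qquad E_k=E_0+\beta_{jk}(d_{kj}-\delta),\qquad E_j=E_0+A+\beta_{jk}d_{jk}.$$
We check (6) for each kind of pair, where $l$ denotes any agent other than $j$ and $k$.

- Nobody envies $l$, because $X_l=\emptyset$ and $E_j,E_k\ge E_0$.
- Agent $l$ does not envy $k$, because $0\le d_{kj}-\delta\le v_k(o^*)-v_l(o^*)$.
- Agent $l$ does not envy $j$, because equality in (7) gives $(v_j-v_l)(X_j)\ge s+d_{jk}$.
- Agent $k$ does not envy $j$, because $E_j-E_k=A-\beta_{jk}\Delta\le\alpha_js\le\alpha_j(v_j-v_k)(X_j)$.
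- Agent $j$ does not envy $k$, because $(v_k-v_j)(X_k)=-\delta$ and
$$E_j-E_k\ \ge\ A-(\alpha_j-\gamma)\big(s-(r-1)\delta\big)\ =\ \big((\alpha_j-\gamma)(r-1)+\alpha_1-\alpha_j\big)\delta\ \ge\ \alpha_1\delta\ \ge\ \alpha_k\delta .$$

**The subsidies.** In Case 1, $\pi_i$ is the sum of the second-highest values of the items in $X_i$. If $d_{ij}>0$, this sum is $v_j(X_i)\ge d_{ij}$. In Case 2, $\pi_j$ is the sum of the second-highest values in $X_j$, which is at least $d_{jk}$. Moreover, $\pi_k=v_j(o^*)\ge d_{kj}$ and $\pi_l=\delta=d_{lj}$.

In both cases, every agent $i$ therefore satisfies $\rho_i\le\alpha_i\pi_i$ and $0\le\pi_i\le\min\{\Omega_i,(r-1)V\}$. It follows that
$$0\le C-(\alpha_i-\gamma)\pi_i\le\alpha_ip_i\le C+\gamma rV\le\big(r-\tfrac12\big)\alpha_1V . \qquad ∎$$

### 6.2 Ties among the Larger Entitlements

The requirement $w_j\ne w_l$ in Theorem 5.4 cannot be removed. The next result also shows that the rate bound of Theorem 5.2 can be tight up to a constant factor.

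**Theorem 6.2.** *If $w_2=\dots=w_n$, then, for additive valuations,*
$$\operatorname{Rate}(\mathbf w,m)\le\frac{3mV}{w_{\max}}+\frac V{w_{\min}} .$$
*If also $n\ge3$ and $w_{\max}>2w_{\min}$, then $\operatorname{Rate}(\mathbf w,m)\ge\max\{mV/w_{\max},\,V/w_{\min}\}$.*

*Proof.* Let $r=\lfloor w_n/w_1\rfloor$. Fix a partition of $M$ into at most $r$ blocks, each with at most $\lceil m/r\rceil$ items. The mechanism maximizes welfare among the allocations of whole blocks that give agent 1 at most one block.

For a block $B$, let $\bar v(B)=\max_{l\ge2}v_l(B)$, and set $\bar v(\emptyset)=0$. Let
$$\bar\Omega=\sum_B\bar v(B),\qquad \tau=\max_B\big(v_1(B)-\bar v(B)\big)^+,\qquad C=\alpha_1\lceil m/r\rceil V .$$
In an optimal allocation, $v_1(X_1)-\bar v(X_1)=\tau$, and every other block goes to a highest bidder among agents $2,\dots,n$. The subsidies are
$$p_1=w_1(C+\alpha_n\bar\Omega)-\bar\Omega+\sum_{l\ne1}v_l(X_l),\qquad p_i=w_iC+\sum_{l\ne i}v_l(X_l)\quad(i\ge2).$$
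This is a Groves mechanism. Every agent $l\ge2$ has $U_l=C+\alpha_n(\bar\Omega+\tau)$, and $U_1-U_l=(\alpha_1-\alpha_n)\tau$.

There is no envy among agents $2,\dots,n$, since their normalized utilities are equal and each of their blocks goes to a highest bidder among them. For agents $1$ and $l\ge2$, note that $l$ holds at most $r-1$ blocks if $\tau>0$. Hence
$$\alpha_n(v_1-v_l)(X_l)\le\alpha_n(r-1)\tau\le(\alpha_1-\alpha_n)\tau\le\alpha_1(v_1-v_l)(X_1),$$
which is (2). So the mechanism is WEF.

We have $\alpha_1p_1=C+\alpha_n\bar\Omega-\alpha_1\bar v(X_1)$, so every $\alpha_ip_i$ lies in $[0,\,C+\alpha_nmV]$. As $r\ge w_n/(2w_1)$, we have $C\le2\alpha_nmV+\alpha_1V$. This proves the upper bound.

The lower bound $mV/w_{\max}$ is Theorem 5.2. The bound $V/w_{\min}$ comes from the instance of Klein Elmalem et al. (2025, Theorem 5.2). Agent 1 values one item at $V$, the others value it at $V-\varepsilon$, and all remaining values are $0$. By Lemma 3.1(b), agent 1 receives this item, so WEF requires $p_2/w_2\ge(V-\varepsilon)/w_1$. ∎

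## 7 Future Work

For almost every weight vector, we have decided whether the rate of VCG with an up-front subsidy is optimal for additive valuations. The undecided vectors satisfy $1/w_{n-1}+1/w_n=1/w_{\min}$ or $w_{n-1}=w_n$.

The main remaining question is the optimal rate when $1/w_{n-1}+1/w_n>1/w_{\min}$. Theorem 6.1 saves only a fraction of the subsidy. How close to equal must the entitlements be for a saving by a factor of order $n$? By Theorem 4.1, any mechanism that achieves this for unequal entitlements must make the subsidy of a zero bidder depend on the other reports.

Our lower bounds use a continuum of values and exact truthfulness. They do not cover finite domains such as binary valuations, or mechanisms that are truthful only in expectation.
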